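# Minimum Necessary Disclosure under Malicious Perturbation Guidance

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the classification scheme of Zhang, Wang, and Zhao, a data provider projects a tuple of $n$ binary attributes on a $k$-dimensional subspace chosen by the data miner, and rounds each coordinate independently to a bit. We determine how much a malicious miner can learn, and how much of this is necessary. Let $\nu=n/k$, and let the top $k$ covariance eigenvalues of the data be bounded by $\Lambda_1\ge\dots\ge\Lambda_k\ge1/2$, where $\sum_i\Lambda_i\le n/2$. We prove that the worst-case mutual information between the tuple and the report is $\frac14\sum_{i\le k}\ln(1+\Lambda_i\nu\ln^2(1+\nu))\pm O(k)$. For $k\ge2$, the best rounding that gives every bit the same probability as before discloses $\frac13\sum_{i<k}\ln(1+\Lambda_i)\pm O(k)$ in the worst case, which does not depend on $n$. Our optimal rounding is not efficient. We also give a linear-time rounding whose disclosure bound does not depend on $n$.

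## Categories and Subject Descriptors

H.2.8 [**Database Management**]: Database Applications—*Data mining*; H.1.1 [**Models and Principles**]: Systems and Information Theory

## General Terms

Security, Theory

## Keywords

Privacy, Randomized rounding, Mutual information

## 1. INTRODUCTION

In this paper, we study the privacy of data providers who take instructions from an untrusted data miner. In the algebraic scheme for data classification [15], the miner sends each provider a matrix, called the *perturbation guidance*. The provider verifies that it has at most $k$ columns and that they are orthonormal. It then projects its tuple on their span, rounds the coordinates randomly to bits, and reports the bits. The aim is to disclose only the minimum necessary information.

The projection alone protects nothing, because one generic real linear form determines a binary tuple. Any protection comes from the way the orthonormality check interacts with the rounding. This raises a question: *how much can a miner learn through a guidance that passes the check, and how much of that could the provider withhold without changing the probability of any reported bit?*

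We answer both parts for binary attributes, up to an additive $O(k)$. Disclosure is measured by mutual information, as in [15]. We call a rounding *faithful* if each bit has its original probability. Our results have the following features.

- We determine the worst-case disclosure of the original rounding in terms of bounds on the covariance spectrum. For large $\nu=n/k$, a valid guidance lets the miner read $k$ chosen groups of about $\frac14\log_2\nu$ attributes from any tuple, each group with probability 0.99.
- For $k\ge2$, we determine the least worst-case disclosure of any faithful rounding. One rounding attains it for every admissible spectrum (Definition 2), without knowing the data distribution.
- We give a linear-time faithful rounding that needs one extra private random integer. For independent attributes it discloses $O(k)$ nats, however large $n$ is.

Table 1 shows two special cases.

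**Table 1: Worst-Case Disclosure in Nats ($k\ge2$, $\nu\ge3$)**

| Rounding | Independent attributes | Arbitrary attributes |
|---|---|---|
| Original | $\frac k4\ln\nu+\frac k2\ln\ln\nu\pm O(k)$ | $\frac k2\ln\nu+\frac k2\ln\ln\nu\pm O(k)$ |
| Algorithm 1, $\delta=1/2$ | $\Theta(k)$ | at most $\frac k2\ln\nu+O(k)$ |
| Best faithful (Algorithm 2) | $\Theta(k)$ | $\frac{k-1}3\ln\nu\pm O(k)$ |

The only earlier bound for this channel that we know of is the one stated in [15], and it fails (Section 2.2). The closest general results differ from ours as follows.

- The channel is not regular. The asymptotics of Clarke and Barron [4] and the inequalities of Aras et al. [1] need finite Fisher information and a prior with a density. Here the prior is discrete, and the Fisher information has a nonintegrable singularity.
- General bounds for Lipschitz families are larger. For $k$ parameters and $N$ bits, Wu et al. [14] prove a regret bound with leading term $k\ln(N/k)$. They halve it when the log-likelihood has a bounded Hessian, which fails here. We obtain the coefficient $1/2$ for every Lipschitz link with finitely many monotone pieces, and $1/4$ when the covariance is bounded. Our bounds concern mutual information with fixed covariates, a weaker notion than their sequential regret.
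- The optimization problem is different. Duchi et al. [6] minimize mutual information among unbiased channels whose inputs fill a norm ball. Our vectors of probabilities lie on a surface chosen by an adversary. Bang and Lee [3] keep the entire law of a report fixed and study what its compression reveals. Hu et al. [8] study projections that are random rather than adversarial.

Section 2 reviews the algebraic scheme, and Section 3 presents the new roundings. Section 4 develops the components of the analysis. Section 5 proves the bounds on error and disclosure. Section 6 discusses running time, and Section 7 concludes.

## 2. THE ALGEBRAIC SCHEME AND ITS PROBLEMS

### 2.1 Overview

Each attribute is encoded as $(1,0)$ or $(0,1)$, so a tuple is a column vector $t\in\{0,1\}^{2n}$. Fix $1\le k\le n$ and put $\nu=n/k$. A *valid guidance* is a matrix $V$ with $2n$ rows, at most $k$ columns, and $V'V=I$. The provider computes $y=VV't$ and reports $R\in\{0,1\}^{2n}$, where

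$$R_j=1\quad\text{if and only if}\quad r_j\le y_j^2. \tag{1}$$

In the original scheme, the thresholds $r_j$ are independent and uniform on $[0,1]$. We call this *independent rounding*. Put $f(a)=\min(1,a^2)$.

DEFINITION 1. *A rounding assigns to each valid guidance a channel from tuples to $\{0,1\}^{2n}$. It is faithful if $\Pr(R_j=1\mid t)=f(y_j)$ for all $V$, $t$, and $j$.*

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of the covariance matrix of $t$. The nonzero ones are twice those of the $0/1$ attribute vector. Thus $\sum_i\lambda_i\le n/2$, and $\lambda_1\le1/2$ when the attributes are pairwise independent.

DEFINITION 2. *A spectrum $\Lambda$ is admissible if $\Lambda_1\ge\dots\ge\Lambda_k\ge1/2$ and $\sum_i\Lambda_i\le n/2$. A distribution obeys $\Lambda$ if $\lambda_i\le\Lambda_i$ for all $i\le k$. The worst-case disclosure of a rounding is the supremum of $I(t;R)$ over valid guidances and distributions obeying $\Lambda$.*

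Information is measured in nats. The letter $C$ denotes absolute constants, and the constants in $O(\cdot)$ are also absolute. Standard facts about information can be found in [5].

For upper bounds we write $y=Vz$, where $V$ has exactly $k$ orthonormal columns. If the guidance has fewer, we add columns and pad $z$ with zeros. By a rotation and eigenvalue interlacing, we may assume

$$\operatorname{Var}(z_i)\le\lambda_i\qquad(i\le k). \tag{2}$$

We denote the rows of $V$ by $u_j'$, so $\sum_j\|u_j\|^2=k$.

### 2.2 Problems

Let $T$ be the matrix whose rows are the tuples, with singular values $\rho_i$. Theorem 5.2 of [15] bounds $I(t;R)/H(t)$ by $(\rho_1^2+\dots+\rho_k^2)/\|T\|_F^2$. Let $T$ consist of two complementary tuples, and let $t$ be a uniformly random row. The rows are orthogonal, so the bound for $k=1$ is $1/2$. Yet the guidance $V=e_1$ reveals $t$ completely. A different spectral bound is needed.

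A second problem lies in the rounding. For $0<|y_j|<1$, the Fisher information of $R_j$ about $y_j$ is $4/(1-y_j^2)$. A miner can place many coordinates just below 1, where independent bits respond strongly to small changes in the tuple. Our roundings use dependence among the bits to remove this effect.

## 3. TWO NEW ROUNDING SCHEMES

The first scheme keeps rule (1) and changes only the joint law of the thresholds. It has a parameter $\delta\in(0,1/2]$.

**Algorithm 1** Coupled thresholds

1. Draw $\xi$ uniformly from $(0,1)$ and put $L=\lceil1/\xi\rceil$. Thus $\Pr(L=l)=1/(l(l-1))$ for $l\ge2$.
2. Given $L$, draw the thresholds independently. With probability $1-\delta$, let $r_j$ be uniform on $[0,1-\delta]$. Otherwise let $r_j=1-\delta+\delta X_j$, where $X_j$ is distributed as the second largest of $L$ independent uniform numbers in $[0,1]$.
3. Report $R$ according to (1).

The second scheme bases the report on an approximation of $y$ with a random precision. It uses the metric

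$$d(y,\bar y)=\max_j|\operatorname{arsinh}y_j-\operatorname{arsinh}\bar y_j|.$$

Let $Y$ be the finite set of projections of all $2^n$ tuples. For each $l\ge1$, fix a maximal subset $Y_l\subseteq Y$ with pairwise distances at least $2^{-l}/12$. For all large $l$ we have $Y_l=Y$.

**Algorithm 2** Nested rounding

1. Put $y^l=y$ for all large $l$. Going downward, let $y^l$ be the point of $Y_l$ nearest to $y^{l+1}$, with a fixed rule for ties.
2. Put $c^0_j=0$. Let $c^l_j$ be the point of $[c_j^{l-1},\,c_j^{l-1}+2^{-l}]$ nearest to $f(y^l_j)-2^{-l-1}$.
3. Draw $L\ge1$ with $\Pr(L=l)=2^{-l}$. Given $L$, report independent bits with probabilities $2^L(c_j^L-c_j^{L-1})$.

## 4. BASIC COMPONENTS

The analysis has three components: a bound on the divergence of a rounded bit, a method for constructing malicious guidance, and a covering estimate for the metric $d$.

### 4.1 Divergence of a Rounded Bit

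Let $D$ denote relative entropy, and identify a Bernoulli law with its mean. We use the smoothing $p^{(\eta)}=(p+\eta)/(1+2\eta)$, as in [14].

LEMMA 4.1. *Let $\eta>0$ and $\ell(p)=\ln\frac{p+\eta}{1-p+\eta}$. For $p,\bar p\in[0,1]$,*

$$D(p\,\|\,\bar p^{(\eta)})\le4\eta+(p-\bar p)(\ell(p)-\ell(\bar p)).$$

PROOF. Since $\ln x\le x-1$, we have $\bar p\ln\frac{p+\eta}{\bar p+\eta}\le\frac{\bar p(p-\bar p)}{\bar p+\eta}\le p-\bar p+\eta$. Hence

$$p\ln\frac p{\bar p+\eta}\le(p-\bar p)\ln\frac{p+\eta}{\bar p+\eta}+p-\bar p+\eta.$$

Add the same inequality for $1-p$ and $1-\bar p$, and then add $\ln(1+2\eta)\le2\eta$. □

We apply the lemma through a Gaussian side message. Let $W=w(z)+G$, where $w$ takes values in $\mathbb R^k$ and $G$ is a standard Gaussian vector independent of $(z,R)$. Let $Q$ be any law on reports that depends only on $W$ and on further independent randomness. Then

$$I(z;R)\le I(z;W)+I(z;R\mid W)\le\frac12\sum_i\ln(1+\operatorname{Var}w_i)+\mathbb E\,D(P_{R|z}\|Q). \tag{3}$$

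### 4.2 Malicious Guidance

Every linear map of low rank and small norm can be placed inside a valid guidance.

LEMMA 4.2. *Let $t^\circ$ be the encoding of $n_0$ chosen attributes. Let $A$ be an $m\times2n_0$ matrix with operator norm at most $1/4$. Given $2m$ further attributes, there is a matrix $V$ with $\operatorname{rank}A$ orthonormal columns, supported on these $n_0+2m$ attributes, such that $m$ fixed coordinates of $VV't$ equal $At^\circ$ for every tuple $t$.*

PROOF. Group the further attributes into $m$ pairs. The unit vector $e=\frac12(1,1,-1,-1)'$ is orthogonal to every encoding of a pair. Take a singular value decomposition $A=\sum_i s_ia_ib_i'$. Choose $\phi_i$ with $\sin\phi_i\cos\phi_i=2s_i$, and use the columns

$$v_i=(\cos\phi_i\;b_i,\ \sin\phi_i\;a_i\otimes e,\ 0).$$

They are orthonormal, and $v_i't=\cos\phi_i\;b_i't^\circ$. The middle block of $VV't$ is therefore $2(At^\circ)\otimes e$. Take the first coordinate of each quadruple. □

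Matrices supported on disjoint sets of attributes can be placed side by side. Also, the constant 1 equals $\mathbf 1't^\circ/n_0$, which is a linear form of norm $\sqrt{2/n_0}$.

We next build a column that measures one linear form precisely. For two laws on a finite set, put $\operatorname{Aff}(P,Q)=\sum_x\sqrt{P(x)Q(x)}$.

LEMMA 4.3. *Let $m\ge3$, $1\le s\le m$, and $M=(sm)^{1/4}\sqrt{\ln m}$. Let $U\in[0,1]$ be a linear form, of norm at most $s^{-1/2}$, in the encoding of $100m$ attributes. There is a one-column guidance on $102m$ attributes with the following property. Under independent rounding, the law $P_u$ of $m$ fixed report bits depends only on the value $u$ of $U$, and*

$$\operatorname{Aff}(P_u,P_v)\le e^{-c_0M|u-v|}\quad\text{whenever }M|u-v|\ge1,$$

*where $c_0=1/7680$.*

PROOF. Put $\theta=\sqrt{s/(100m)}\le1/10$ and $\tau_j=2j/m$. The form $1+\theta U$ has norm at most $(1+\sqrt2)/(10\sqrt m)$. Thus the map

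$$y_j=\frac{1+\theta U}{1+\theta\tau_j}\qquad(1\le j\le m)$$

has rank one and norm below $1/4$, and Lemma 4.2 realizes it.

Let $v=u+\epsilon$ with $\epsilon>0$, and consider an index $j$ with $\tau_j\ge v$. Let $\pi_u,\pi_v$ be the probabilities that $R_j=0$. Then

$$\pi_u-\pi_v=\frac{\theta\epsilon\,(2+\theta u+\theta v)}{(1+\theta\tau_j)^2}\ge\theta\epsilon,\qquad \pi_u\le2\theta(\tau_j-u).$$

The affinity of this bit is at most

$$1-\tfrac12(\sqrt{\pi_u}-\sqrt{\pi_v})^2\le\exp\Big(-\frac{(\pi_u-\pi_v)^2}{8\pi_u}\Big)\le\exp\Big(-\frac{\theta\epsilon^2}{16(\tau_j-u)}\Big).$$

Put $J=\ln(1+1/(\epsilon+2/m))$. Since $v\le1$,

$$\sum_{j:\,\tau_j\ge v}\frac1{\tau_j-u}\ge\frac m2\int_{\epsilon+2/m}^{2+2/m-u}\frac{dx}x\ge\frac m2J.$$

Affinities multiply over independent bits, so

$$-\ln\operatorname{Aff}(P_u,P_v)\ge\frac{(M\epsilon)^2J}{320\ln m}.$$

It remains to show that $M\epsilon J\ge(\ln m)/24$ when $M\epsilon\ge1$. If $\epsilon\le m^{-1/8}$, then $J\ge\ln(1+m^{1/8}/3)\ge(\ln m)/24$. Otherwise $M\epsilon\ge m^{1/8}\ge(\ln m)/8$ and $J\ge\ln(3/2)\ge1/3$. □

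### 4.3 Covering the Projected Tuples

We begin with an affine-invariant form of a volume bound of Ball and Pajor [2], which extends work of Vaaler [13]. We include a proof, using the normalization of Lewis [9]. We also use Šidák's inequality [12]: a centered Gaussian vector $(X_j)$ satisfies $\Pr(\max_j|X_j|\le1)\ge\prod_j\Pr(|X_j|\le1)$.

LEMMA 4.4. *Let finitely many vectors $a_j$ span $\mathbb R^k$. Put $K=\{x:|a_j'x|\le1\text{ for all }j\}$ and $\Delta=\sum_{|S|=k}|\det(a_j)_{j\in S}|^3$. Then $\operatorname{vol}(K)^{-1}\le e^{5k}\Delta^{1/3}$.*

PROOF. The inequality is invariant under invertible linear maps of the $a_j$. Minimize $\sum_j\|Aa_j\|^3$ subject to $\det A=1$, and rescale. By the first-order condition, we may assume $\sum_j\|a_j\|a_ja_j'=I$. Then $\|a_j\|\le1$ and $\sum_j\|a_j\|^3=k$. The Cauchy–Binet formula and Hölder's inequality give

$$1=\sum_S\big(\det(a_j)_{j\in S}\big)^2\prod_{j\in S}\|a_j\|\le\Delta^{2/3}\prod_j(1+\|a_j\|^3)^{1/3}\le\Delta^{2/3}e^{k/3}.$$

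So $\Delta^{1/3}\ge e^{-k/6}$. A standard Gaussian vector $G$ satisfies $\Pr(|a_j'G|>1)\le\min(1/2,\,2\|a_j\|^3)$. Šidák's inequality now gives $\operatorname{vol}(K)\ge\Pr(G\in K)\ge e^{-4k}$. □

We regard $d$ as a metric on $\mathbb R^k$ through $y=Vz$. Put

$$h_j(z)=\sqrt{1+(u_j'z)^2},\qquad\|x\|_z=\max_j\frac{|u_j'x|}{h_j(z)}.$$

We need three elementary facts.

**(a)** For $\epsilon\le1$, a $d$-ball of radius 4 contains at most $(C/\epsilon)^k$ points at pairwise distance at least $\epsilon$. Indeed, $\ln\cosh$ is 1-Lipschitz. By the mean value theorem, on the ball centered at $z$, the metric $d$ agrees with the metric of the norm $\|\cdot\|_z$ within a factor $e^4$. The usual volume bound for norms then applies.

**(b)** If $\|x\|_z\le1/2$, then $h_j$ stays between $\frac12h_j(z)$ and $\frac32h_j(z)$ on the segment from $z$ to $z+x$. Integrating along the segment gives $d(z,z+x)\le1$.

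**(c)** For $1\le c\le2$ we have $d(z,cz)\le\ln2$. This holds because $\operatorname{arsinh}(ca)$ is 1-Lipschitz as a function of $\ln c$.

The next lemma is the source of both the coefficient $1/3$ and the number $k-1$.

LEMMA 4.5. *Let $k\ge2$. Every closed axis-parallel box $Q\subset\mathbb R^k$ with sides $\sigma_1\ge\dots\ge\sigma_k\ge1$ can be covered by $C^k\prod_{i<k}\sigma_i^{2/3}$ balls of $d$-radius 3.*

PROOF. We first show that $C^k\prod_{i\le k}\sigma_i^{2/3}$ balls of radius 2 suffice. This step does not use the order of the sides. Put

$$K_z=\{x:\|x\|_z\le1,\ |x_i|\le\sigma_i^{1/3}\text{ for all }i\}.$$

Let $X\subset Q$ have pairwise distances greater than 2. By (b), the sets $z+\frac12K_z$ for $z\in X$ are disjoint. They lie in a box $Q^+$ with sides $2\sigma_i$. Also by (b), $K_{\bar z}\subseteq\frac32K_z$ whenever $\bar z\in z+\frac12K_z$. Each of these sets therefore contributes at least $3^{-k}$ to $\int_{Q^+}\operatorname{vol}(K_{\bar z})^{-1}d\bar z$. Lemma 4.4 and Hölder's inequality give

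$$|X|\le C^k\int_{Q^+}\Delta(z)^{1/3}dz\le C^k\operatorname{vol}(Q^+)^{2/3}\Big(\int_{Q^+}\Delta(z)\,dz\Big)^{1/3}, \tag{4}$$

where

$$\Delta(z)=\sum_{|S|=|E|}|\det V_{S,E}|^3\prod_{j\in S}h_j(z)^{-3}\prod_{i\notin E}\sigma_i^{-1}.$$

Here $S$ ranges over sets of rows, $E$ ranges over sets of columns, and the empty determinant is 1.

Consider a nonzero term. Integrate it first over $z_E\in\mathbb R^E$, changing variables to $(y_j)_{j\in S}$. Since $\int_{\mathbb R}(1+a^2)^{-3/2}da=2$, this produces the factor $2^{|S|}/|\det V_{S,E}|$. The other coordinates produce $\prod_{i\notin E}2\sigma_i$. For each $E$, the Cauchy–Binet formula and $V'V=I$ give $\sum_S(\det V_{S,E})^2=1$. Hence

$$\int_{Q^+}\Delta(z)\,dz\le2^k\sum_{|S|=|E|}(\det V_{S,E})^2=4^k.$$

By (4), a maximal $X$ gives the required cover.

We now remove one factor. Put $Q_p=\{2^{-p}z:z\in Q\}$ and $P=\lceil\log_2\sigma_1\rceil$. Each $z\in Q$ lies in $Q_P$, or in $Q_p\setminus Q_{p+1}$ for some $0\le p<P$. In the second case, the segment from $z$ to $2z$ meets the boundary of $Q_p$. By (c), $z$ is then within distance $\ln2$ of one of the $2k$ facets of $Q_p$.

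A facet lies in a box with one side equal to 1 and the others equal to $\max(1,2^{-p}\sigma_i)$. Since $k\ge2$ and $2^{-p}\sigma_1\ge1$, the product of these sides is at most $2^{-p}\prod_{i<k}\sigma_i$. Apply the first step to each facet and sum the geometric series in $p$. Finally, $Q_P$ has sides at most 1 and needs only $C^k$ balls. □

## 5. PERFORMANCE ANALYSIS

We first determine which statistics the new roundings preserve. We then bound the disclosure of the original rounding and of the new ones.

### 5.1 Error Analysis

THEOREM 5.1. *Algorithms 1 and 2 are faithful. Under Algorithm 1, for every tuple and valid guidance, the joint law of any $h$ report bits is within total variation distance $\binom h2\delta^2$ of their law under independent rounding.*

PROOF. In Algorithm 1, given $L=l$, the density of $X_j$ is $l(l-1)x^{l-2}(1-x)$. Averaging over $L$ gives $\sum_{l\ge2}x^{l-2}(1-x)=1$. Thus each $r_j$ is uniform on $[0,1]$.

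Under both Algorithm 1 and independent rounding, the events $\{r_j>1-\delta\}$ are independent and have probability $\delta$. Condition on which of them occur among the $h$ chosen indices. If at most one occurs, these $h$ thresholds have the same conditional law under both roundings. Two or more occur with probability at most $\binom h2\delta^2$.

In Algorithm 2, we have $d(y^l,y)\le\sum_{i\ge l}2^{-i}/12=2^{-l}/6$. Put $p=f(y_j)$. The function $f\circ\sinh$ is 3-Lipschitz, so $f(y_j^l)-2^{-l-1}$ lies in $I_l=[p-2^{-l},p]$.

We claim that $c_j^l\in I_l$. This holds for $l=0$. If it holds for $l-1$, then $[c_j^{l-1},c_j^{l-1}+2^{-l}]$ meets $I_l$. The point of this interval nearest to a point of $I_l$ is then in $I_l$, which proves the claim. Therefore

$$\Pr(R_j=1\mid t)=\sum_{l\ge1}(c_j^l-c_j^{l-1})=p.\qquad\square$$

For a fixed guidance, the count of any one bit within a class thus has its original distribution. These are the counts used by a naïve Bayesian classifier. Decision trees and the guidance update in [15] also use joint statistics. Algorithm 1 preserves those of low order approximately when $\delta$ is small. We make no such claim for Algorithm 2.

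### 5.2 Privacy Analysis of Independent Rounding

We prove the upper bound for a general link function. The main step bounds the divergence by the pairing of a monotone map. We then use Minty's parametrization [10] of the graph of this map as the side message.

THEOREM 5.2. *Let $V$ be an $N\times k$ matrix with $V'V=I$. Let $z$ be finitely supported and satisfy (2), and put $y=Vz$. Let $F:\mathbb R\to[0,1]$ be $\kappa$-Lipschitz, with $\kappa>0$, and monotone on each of $q$ intervals that cover $\mathbb R$. Given $z$, let the bits $R_j$ be independent with means $F(y_j)$. Then*

$$I(z;R)\le\frac14\sum_{i\le k}\ln(1+B\lambda_i)+\frac{21}4k,\qquad B=\kappa^2q^2\,\frac Nk\ln^2\Big(1+\frac Nk\Big).$$

*In particular, for every distribution and valid guidance, independent rounding satisfies*

$$I(t;R)\le\frac14\sum_{i\le k}\ln\big(1+\lambda_i\nu\ln^2(1+\nu)\big)+7k. \tag{5}$$

PROOF. Take $\eta=k/N$ in Lemma 4.1, so that $|\ell|\le\ell_0:=\ln(1+N/k)$. The total variation of $\ell\circ F$ is at most $2q\ell_0$. Let $v(a)$ be its variation on $(-\infty,a]$, and put $g(a)=\kappa(v(a)-q\ell_0)$. Then $g$ is nondecreasing, $|g|\le\kappa q\ell_0$, and

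$$D\big(F(a)\,\|\,F(b)^{(\eta)}\big)\le4\eta+(a-b)(g(a)-g(b)). \tag{6}$$

Put $s=V'g(Vz)$, where $g$ acts on each coordinate. Then $\|s\|^2\le kB$. For constants $\alpha_i>0$, define

$$w_i=\alpha_iz_i+s_i/\alpha_i,\qquad W=w+G.$$

Using fresh randomness, draw $\bar z$ from the conditional law of $z$ given $W$. Define $\bar y,\bar s,\bar w$ from $\bar z$, and let $Q$ be the product law with means $F(\bar y_j)^{(\eta)}$. Summing (6) and using $ab\le(a+b)^2/4$ in each coordinate, we get

$$D(P_{R|z}\|Q)\le4k+(z-\bar z)'(s-\bar s)\le4k+\tfrac14\|w-\bar w\|^2.$$

Given $W$, the vectors $w$ and $\bar w$ are independent and have the same law. Hence

$$\mathbb E\|w-\bar w\|^2=2\,\mathbb E\|w-\mathbb E[w\mid W]\|^2\le2\,\mathbb E\|G\|^2=2k.$$

The last term of (3) is thus at most $9k/2$, for every choice of the $\alpha_i$.

Let $\beta_i$ be the standard deviation of $s_i$, so that $\sum_i\beta_i^2\le kB$. We have $\operatorname{Var}w_i\le(\alpha_i\sqrt{\lambda_i}+\beta_i/\alpha_i)^2$. The infimum of this bound over $\alpha_i$ is $4\beta_i\sqrt{\lambda_i}$. By the Cauchy–Schwarz inequality,

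$$(1+4\beta_i\sqrt{\lambda_i})^2\le(1+B\lambda_i)(1+16\beta_i^2/B).$$

By concavity, $\sum_i\ln(1+16\beta_i^2/B)\le k\ln17$. Since $9/2+(\ln17)/4<21/4$, the first claim follows from (3).

For $F=f$, take $\kappa=q=2$ and $N=2n$. Then $B\le128\,\nu\ln^2(1+\nu)$, and $21/4+(\ln128)/4<7$. □

The next theorem shows that (5) is tight, including its inner logarithm.

THEOREM 5.3. *The following hold for independent rounding.*

*(i) For every admissible $\Lambda$, there are a distribution obeying $\Lambda$ and a valid guidance such that*

$$I(t;R)\ge\frac14\sum_{i\le k}\ln\big(1+\Lambda_i\nu\ln^2(1+\nu)\big)-Ck.$$

*If every $\Lambda_i$ equals $1/2$, the distribution can be taken uniform.*

*(ii) If $\nu$ exceeds an absolute constant, there is an integer $b\ge\frac14\log_2\nu+\frac12\log_2\ln\nu-C$ with the following property. For any $k$ disjoint groups of $b$ attributes, there are a valid guidance and a decoder which, for every tuple, recover each group with probability at least $0.99$.*

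PROOF. (i) If $\nu<612$, the sum is $O(k)$ by concavity and there is nothing to prove. Otherwise put

$$m_i=\lfloor(\nu/2+\Lambda_i)/102\rfloor,\qquad s_i=\max(1,\lfloor\Lambda_i/102\rfloor).$$

Then $m_i\ge\max(3,\nu/408)$ and $\Lambda_i/204\le s_i\le m_i$. Since $\sum_i102m_i\le n$, we can form $k$ disjoint blocks of $102m_i$ attributes.

In block $i$, draw a bias uniformly from $[0,1]$, and draw $s_i-1$ attributes independently with that bias. Do this independently for each block, and let all other attributes be independent fair bits. Two biased attributes in one block have covariance $1/12$. So the covariance eigenvalues of the encoded block are at most $1/2$, except possibly for one equal to $(s_i+1)/6\le\Lambda_i$. The distribution therefore obeys $\Lambda$.

Fix a block and drop the index $i$. The number $S$ of ones among the biased attributes is uniform on $\{0,\dots,s-1\}$. Take $m$ fair attributes $a_1,\dots,a_m$ of the block, and put

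$$U=\frac1s\Big(S+\sum_{l=1}^m2^{-l}a_l\Big).$$

This form has norm at most $s^{-1/2}$. It is uniform on the multiples of $1/(s2^m)$ in $[0,1)$. Apply Lemma 4.3, and let $X$ be the $m$ resulting bits.

Let $\bar U$ be an independent copy of $U$. The bound $\operatorname{Aff}(P_u,P_v)\le e^{c_0-c_0M|u-v|}$ holds for all $u,v$, and $s2^m\ge M$. Summing a geometric series gives

$$\mathbb E\operatorname{Aff}(P_U,P_{\bar U})\le e^{c_0}\Big(\frac1{s2^m}+\frac2{c_0M}\Big)\le\frac CM.$$

We convert this into information as in Haussler and Opper [7]. Put $\bar P(x)=\mathbb EP_U(x)$ and $\mu(x)=\mathbb E\sqrt{P_U(x)}$. Jensen's inequality, applied to each term, gives

$$-I(U;X)=\mathbb E\ln\frac{\bar P(X)}{\mu(X)\sqrt{P_U(X)}}+\mathbb E\ln\frac{\mu(X)}{\sqrt{P_U(X)}}\le0+\ln\mathbb E\operatorname{Aff}(P_U,P_{\bar U}).$$

Thus $I(U;X)\ge\frac14\ln(sm\ln^2m)-C$. The pairs $(U,X)$ of different blocks are independent, so their informations add. The lower bounds on $s_i$ and $m_i$ finish the proof of (i).

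(ii) Take $m=\lfloor\nu/102\rfloor$, $s=1$, and $b=\lfloor\log_2(M/C_1)\rfloor$, where $C_1$ is a large constant. Place each group in its own block of $102m$ attributes. Apply Lemma 4.3 to $U=\sum_{l\le b}2^{-l}a_l$, where the $a_l$ are the attributes of the group. The values of $U$ have spacing $2^{-b}\ge C_1/M$. The error probability of maximum likelihood decoding is therefore at most

$$\sum_{v\ne u}\operatorname{Aff}(P_u,P_v)\le2\sum_{i\ge1}e^{-c_0C_1i}\le0.01.\qquad\square$$

These results also apply to binary regression with $N\ge k$ fixed covariate vectors in $\mathbb R^k$. Suppose the linear predictors satisfy $|y_j|\le A$. The covariance of $z$ then has trace at most $NA^2$, and Theorem 5.2 bounds the capacity by

$$\frac k2\ln\Big(1+\kappa qA\,\frac Nk\ln\Big(1+\frac Nk\Big)\Big)+\frac{21}4k.$$

The capacity equals the minimax expected redundancy [5]. The construction in (i), with $s=m$, shows that the inner logarithm cannot be removed for the link $f$.

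### 5.3 Privacy Analysis of the New Schemes

THEOREM 5.4. *For every distribution and valid guidance, Algorithm 1 satisfies*

$$I(t;R)\le\frac12\sum_{i\le k}\ln(1+\lambda_i/\delta)+22k.$$

PROOF. Since $L$ is independent of $t$, we have $I(t;R)\le I(z;R\mid L)$. Fix $L=l$, and let $\Phi$ and $\varphi$ be the distribution function and density of a threshold. The bits are independent with link $F=\Phi\circ f$.

Put $\Gamma=l^4/\delta$. We claim that $\sqrt F$ and $\sqrt{1-F}$ are $\sqrt\Gamma$-Lipschitz. Both are continuous, piecewise smooth, and constant for $|a|\ge1$. At $p=a^2\in(0,1)$, their squared derivatives are

$$\frac{p\,\varphi(p)^2}{\Phi(p)}\qquad\text{and}\qquad\frac{p\,\varphi(p)^2}{1-\Phi(p)}.$$

For $p<1-\delta$, both are at most $1/\delta$. For $p=1-\delta+\delta x$ with $0<x<1$, we have

$$\varphi(p)\le l^2(1-x),\qquad\Phi(p)\ge1/2,\qquad1-\Phi(p)\ge\delta(1-x)^2.$$

So both are at most $\Gamma$, which proves the claim.

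Use (3) with $W=\sqrt\Gamma z+G$. Bits with $u_j=0$ are always zero and can be ignored. For the others put

$$\eta_j=\|u_j\|^2,\quad\gamma_j=|u_j'G|,\quad p_j=F(y_j),\quad\bar p_j=F(u_j'W/\sqrt\Gamma).$$

Let $Q$ be the product law with means $\bar p_j^{(\eta_j)}$. By the claim, $|\sqrt{p_j}-\sqrt{\bar p_j}|\le\gamma_j$. With $\mu_j=\min(p_j,\bar p_j)$, the Cauchy–Schwarz inequality gives

$$(p_j-\bar p_j)\ln\frac{p_j+\eta_j}{\bar p_j+\eta_j}\le\frac{(p_j-\bar p_j)^2}{\mu_j+\eta_j}\le\frac{\gamma_j^2(2\sqrt{\mu_j}+\gamma_j)^2}{\mu_j+\eta_j}\le4\gamma_j^2+\frac{\gamma_j^4}{\eta_j}.$$

The right side has mean $7\eta_j$. The same bound holds for $1-p_j$ and $1-\bar p_j$. By Lemma 4.1, the last term of (3) is at most $\sum_j18\eta_j=18k$. Hence

$$I(z;R\mid L=l)\le\frac12\sum_i\ln(1+\lambda_i/\delta)+2k\ln l+18k.$$

Finally, $L\le2/\xi$ gives $\mathbb E\ln L\le1+\ln2<2$. □

Our last theorem identifies the minimum necessary disclosure.

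THEOREM 5.5. *Let $k\ge2$.*

*(i) For every distribution and valid guidance, Algorithm 2 satisfies*

$$I(t;R)\le\frac13\sum_{i<k}\ln(1+\lambda_i)+Ck.$$

*(ii) For every admissible $\Lambda$, there are a distribution obeying $\Lambda$ and a valid guidance for which every faithful rounding satisfies*

$$I(t;R)\ge\frac13\sum_{i<k}\ln(1+\Lambda_i)-Ck.$$

PROOF. (i) The point $y^l$ determines $y^1,\dots,y^l$, and hence the law of the report given $L=l$. Therefore

$$I(t;R)\le I(t;R\mid L)\le\sum_{l\ge1}2^{-l}H(y^l).$$

The algorithm depends only on the projection $VV'$, so we may analyze it in the basis of (2). Put $\sigma_i=\sqrt{1+\lambda_i}$ and $J_i=\lfloor z_i/\sigma_i\rfloor$. Each $J_i$ is integer valued with variance at most $9/4$, so $H(J_1,\dots,J_k)\le Ck$.

Given these integers, $z$ lies in a box with sides $\sigma_i$. Since $d(y^l,y)\le1$, Lemma 4.5 confines $y^l$ to $C^k\prod_{i<k}\sigma_i^{2/3}$ balls of radius 4. By (a), each ball contains at most $(C2^l)^k$ points of $Y_l$. Thus

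$$H(y^l)\le\frac13\sum_{i<k}\ln(1+\lambda_i)+Ckl.$$

Averaging over $l$ proves (i).

(ii) For $i<k$, put $M_i=\lfloor(\Lambda_i/102)^{1/3}\rfloor$. Discard the indices with $M_i=0$, which contribute only $O(k)$ to the sum. If none remain, there is nothing to prove.

For each remaining $i$, take a separate group of $n_i=100M_i^3$ attributes. Draw $S_i$ uniformly from $\{0,\dots,M_i-1\}$. Set a uniformly random subset of $n_iS_i/M_i$ attributes of the group to one, and the rest to zero. The groups are independent, and all other attributes are constant.

The attributes within a group are exchangeable. One eigenvalue of their covariance matrix is at most $n_i/4$. Each of the others equals half the probability that two given attributes differ, which is

$$\frac{n_i}{n_i-1}\cdot\frac{M_i^2-1}{6M_i^2}<\frac14.$$

Encoding doubles these eigenvalues, and $n_i/2\le\Lambda_i$. So the distribution obeys $\Lambda$.

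Put $n_0=\sum_in_i$, and consider the linear map with outputs

$$y_{i,a}=S_i-a\qquad(0\le a<M_i).$$

The form $S_i$ has norm $M_i/\sqrt{n_i}$. Thus the terms $S_i$ give a block-diagonal matrix of rank at most $k-1$ and norm $1/10$. The constant terms give a matrix of rank at most one and norm at most $(\sum_iM_i^3)^{1/2}\sqrt{2/n_0}=\sqrt2/10$. The whole map has rank at most $k$ and norm below $1/4$. Since $n_0+2\sum_iM_i\le102\sum_iM_i^3\le n$, Lemma 4.2 realizes it by a valid guidance.

Every $y_{i,a}$ is an integer. Under any faithful rounding, the corresponding bit is therefore zero if and only if $S_i=a$. The report determines all the $S_i$, and

$$I(t;R)\ge\sum_i\ln M_i\ge\frac13\sum_{i<k}\ln(1+\Lambda_i)-Ck.\qquad\square$$

Table 1 now follows. For independent attributes, use $\lambda_i\le1/2$ and Theorem 5.3. Every faithful rounding also discloses $k\ln2$ nats when the guidance selects one coordinate from each of $k$ independent fair attributes. For arbitrary attributes, the upper bounds follow from concavity and $\sum_i\lambda_i\le n/2$. The lower bounds follow by taking $\Lambda_i=\nu/2$.

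## 6. RUNTIME EFFICIENCY

Both schemes change only the provider's rounding step. The messages and their lengths stay the same.

In Algorithm 1, $X_j$ can be generated as $\xi_1^{1/L}\xi_2^{1/(L-1)}$ from two independent uniform numbers. After the projection, the algorithm thus takes $O(n)$ operations on real numbers, as independent rounding does. Algorithm 2 uses nets of a set with up to $2^n$ points. It serves to identify the optimum, and we do not claim an efficient implementation.

## 7. FINAL REMARKS

We have determined the worst-case disclosure of the algebraic scheme for binary attributes and, for $k\ge2$, the least worst-case disclosure compatible with its bit probabilities. For a fixed spectrum, the growth of the disclosure with the number of attributes comes entirely from the choice of joint law for the bits.

The constants in our attacks are large, so the lower bounds describe long tuples rather than small surveys. Mutual information also limits only the total disclosure on average. Under any faithful rounding, a miner can still read $k$ attributes of its choice.

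Two questions remain open. The first is whether the coefficient $1/3$ can be attained in polynomial time. The second is how the optimum changes when the rounding must also preserve all pairwise statistics exactly.
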